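# On an adaptive proximal method for equilibrium problems whose auxiliary problems are solved only in function value

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive proximal method of F. S. Stonyakin solves a monotone equilibrium problem with a $(\delta,L)$-model to accuracy $\varepsilon+\delta+2\tilde\delta$ in $O(1/\varepsilon)$ steps. It requires each auxiliary problem to be solved with error $\tilde\delta$ in the first-order optimality condition. We assume only that the auxiliary problems are solved to within $\eta$ of their optimal values. The original method can then stall at an error of order $\sqrt\eta$. In the Euclidean case, we show that a randomized refinement step gives expected error $\varepsilon+\delta+O(\eta\log\log(1/\varepsilon))$ with an expected $O(1/\varepsilon)$ auxiliary problems. We prove that no method, deterministic or randomized, can reduce the order of the double logarithm at this rate. A deterministic variant covers the entropy and $\ell_p$ setups with logarithmic losses. Under the original assumption on the errors, both variants retain the original error estimate. The results apply to mixed variational inequalities and saddle-point problems.

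## 1. Introduction

Many problems of game theory and optimization can be written as variational inequalities (VIs) or saddle-point problems. The standard tools for them are the extragradient method of G. M. Korpelevich [2] and the Mirror Prox method of A. S. Nemirovski [3]. F. S. Stonyakin [1] extended Mirror Prox to the abstract equilibrium problem: find $x_*\in Q$ such that
$$\psi(x,x_*)\ge0\qquad\forall x\in Q .$$
Here $Q\subset\mathbb R^n$ is convex and compact, and $\psi:Q\times Q\to\mathbb R$ is monotone. The quality of a point $y$ is measured by the gap $\sup_{x\in Q}\psi(y,x)$.

**Example 1.1.** For a monotone operator $g$ and a convex function $h$, the choice
$$\psi(x,y)=\langle g(y),x-y\rangle+h(x)-h(y)\tag{1}$$
gives a mixed VI. For $h=0$ it gives an ordinary VI.

Each step of the method of [1] minimizes functions $\varphi$ equal to $\psi(\cdot,y)$ plus a proximal term. An approximate minimizer $\tilde x$ must satisfy, for some subgradient $\nabla\varphi(\tilde x)$,
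$$\langle\nabla\varphi(\tilde x),\tilde x-x\rangle\le\tilde\delta\qquad\forall x\in Q.\tag{2}$$
Theorem 2.1 of [1] then bounds the gap by
$$\varepsilon+\delta+2\tilde\delta\tag{3}$$
after $O(L\Omega/\varepsilon)$ steps. Here $L,\delta$ are the parameters of the model and $\Omega$ is the prox-size of $Q$ (see Section 2). Conditions of type (2) are also used in [4–7].

Condition (2) is restrictive. For $\varphi(x)=|x|+x^2/2$ on $[-1,1]$ and $\tilde\delta\le1$, only the exact minimizer satisfies it. Inner solvers usually provide the following weaker guarantee.

**Definition 1.1.** A point $\tilde x\in Q$ is an *$\eta$-solution* for $\varphi$, written $\tilde x=\arg\min^\eta\varphi$, if
$$\varphi(\tilde x)\le\inf_Q\varphi+\eta.\tag{4}$$

In the known analyses of proximal methods, errors of type (4) enter through their square roots. See M. Schmidt, N. Le Roux and F. Bach [8] for minimization, and J. Rasch and A. Chambolle [9] for saddle-point problems. For the method of [1] this loss does occur (Remark 2.1), so that method needs $\eta=O(\varepsilon^2/(L\Omega))$. Linear dependence on the error is known under criteria that also certify a dual vector, through an approximate subgradient or a primal–dual gap [9–12]. Conditional gradient methods tolerate additive errors of order $\varepsilon$ [13], but their use inside Mirror Prox takes $O(\varepsilon^{-2})$ calls [7]. To our knowledge, no earlier method keeps the $O(1/\varepsilon)$ count under (4) with $\eta$ close to $\varepsilon$.

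The main results of the paper are as follows.

- In the Euclidean case, (2) can be replaced by (4) with the same order of the number of auxiliary problems. The term $2\tilde\delta$ in (3) becomes $O(\eta\log\log(L\Omega/\varepsilon))$. Both bounds hold in expectation, and the method remains adaptive to $L$ (Theorem 2.1(a)).
- For the entropy and $\ell_p$ setups, the same holds deterministically up to logarithmic factors (Theorem 2.1(b)). If the errors do satisfy (2), both variants give (3) (Theorem 2.1(c)).
- The double logarithm is necessary for all methods, already for mixed VIs (Theorem 3.1).
- The estimates carry over to saddle-point problems with a $(\delta,L)$-model (Theorem 4.1).

Several known ideas are used. The outer iteration and its backtracking test come from [1]. The inner moves are generalized conditional gradient steps [14]. The chain of recentred proximal terms resembles the recursive regularization of Z. Allen-Zhu [15], although we subtract such terms instead of adding them. Visiting expensive levels with small probability is the multilevel Monte Carlo idea, applied to proximal points in [16]. There the levels differ in accuracy. Here the accuracy $\eta$ cannot be improved, and the levels differ in the proximal parameter. The lower bound combines, on many scales, the max-type functions of [17], the sparsity obstruction for conditional gradient methods [13], and random rotations as in [18].

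## 2. An adaptive proximal method with refinement for abstract equilibrium problems

Let $d$ be a differentiable prox-function on $Q$, 1-strongly convex with respect to some norm, and let
$$V(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle .$$
Fix $x^0\in Q$ and a positive $\Omega\ge\max_{x\in Q}V(x,x^0)$. The **assumptions** on $\psi$ are those of [1]. For all $x,y,z\in Q$:

- (i) $\psi(\cdot,y)$ is convex;
- (ii) $\psi(x,x)=0$;
- (iii) $\psi(x,y)+\psi(y,x)\le0$;
- (iv) $\psi(x,y)\le\psi(x,z)+\psi(z,y)+LV(x,z)+LV(z,y)+\delta$, where $L>0$ and $\delta\ge0$.

We also use a lower bound $\alpha\in(0,1]$ on the symmetry coefficient [19] of $d$:
$$V(y,x)\ge\alpha V(x,y)\qquad\forall x,y\in Q.\tag{5}$$

**Example 2.1.** In the Euclidean case $V(x,y)=\frac12\|x-y\|_2^2$, and $\alpha=1$. If $d$ is a multiple of $\sum_i|x_i|^p$ with $1<p\le2$, then (5) holds with $\alpha$ depending only on $p$, by homogeneity and compactness in each coordinate.

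On the simplex, take the regularized entropy $d(x)=2\sum_i(x_i+\frac1n)\ln(x_i+\frac1n)$. Put $e^s=(x_i+\frac1n)/(y_i+\frac1n)$, so that $|s|\le\ln(n+1)$. Up to a common factor, the $i$-th terms of $V(x,y)$ and $V(y,x)$ are $\int_0^ste^t\,dt$ and $\int_0^s(e^t-1)\,dt$. The first is at most $1+\max\{s,0\}$ times the second. Hence we may take $\alpha=1/(1+\ln(n+1))$.

An *auxiliary problem with parameter* $\lambda>0$ is the minimization over $Q$ of
$$\varphi(x)=\psi(x,y)+\lambda d(x)+(\text{an affine function of }x),\qquad y\in Q.\tag{6}$$
As in the usual prox-mapping, the affine term is arbitrary. In the Euclidean case this means that, unlike in [1], the prox-centre may lie outside $Q$. For (1), it only changes the linear term that is already present.

The solver returns any $\eta$-solution, where $\eta>0$ is known. Its choice may be adversarial and may depend on all earlier calls. As in [1], values of $\psi$ are available.

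Fix numbers $t_j\in(0,\frac14]$ and put $q_0=1$, $q_{j+1}=q_jt_j^\alpha$. Let $J_k$ be the least $J$ with $q_J\le\alpha/(8k^2)$. The following procedure removes the proximal term from an auxiliary problem piece by piece.

> **Refinement.** The input is a problem $\varphi_0$ with parameter $M$ and an $\eta$-solution $w$. Put $\lambda_j=Mq_j$. Level $j=0,1,\dots$ starts from the current $w$ and consists of two steps.
>
> A. Put $\varphi_j^w=\varphi_j-(\lambda_j-\lambda_{j+1})V(\cdot,w)$ and compute $u=\arg\min^\eta\varphi_j^w$.
>
> B. If $\varphi_j^w(u)<\varphi_j(w)-\eta$, set $w:=w+t_j(u-w)$ and return to A. Otherwise finish the level with $w_j:=w$ and $\varphi_{j+1}:=\varphi_j^w$.

By induction, $\varphi_j$ has the form (6) with parameter $\lambda_j$, and $\varphi_j^w$ has this form with parameter $\lambda_{j+1}$.

Choose $\varepsilon>0$ and $0<L_0\le2L$. Put $S=3\Omega/\varepsilon$ and $S_0=0$.

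> **Algorithm 1.** Iteration $k=1,2,\dots$
>
> 1. Set $z:=x^{k-1}$ and $L_k:=L_{k-1}/2$.
> 2. Set $M_k:=\max\{2L_k/\alpha,\ 1/(S-S_{k-1})\}$ and compute
> $$y^k={\arg\min}^\eta\{\psi(\cdot,z)+M_kV(\cdot,z)\},\qquad w={\arg\min}^\eta\varphi_0,$$
> where $\varphi_0=\psi(\cdot,y^k)+M_kV(\cdot,z)$.
> 3. If the inequality
> $$\psi(w,z)\le\psi(w,y^k)+\psi(y^k,z)+L_kV(w,y^k)+L_kV(y^k,z)+\delta\tag{7}$$
> fails, double $L_k$ and return to step 2.
> 4. Put $p_j=q_j-q_{j+1}$ for $0\le j<J_k-1$ and $p_{J_k-1}=q_{J_k-1}$. Refine $(\varphi_0,w)$ in one of two ways.
>    - *Variant R* (Euclidean case, $\alpha=1$, $t_j=\sqrt{q_j}/4$). Draw an index $i$ with probabilities $p_j$, unseen by the solver. Run levels $0,\dots,i$ and set $x^k:=w_i$.
>    - *Variant D* (any $\alpha$, $t_j=1/4$). Run levels $0,\dots,J_k-1$ and set $x^k:=\arg\min_{x\in Q}\sum_jp_jV(x,w_j)$.
> 5. Set $S_k:=S_{k-1}+1/M_k$. Stop if $S_k=S$.

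The last minimization in variant D does not involve $\psi$, and we assume that it is done exactly. In the Euclidean case its solution is $\sum_jp_jw_j$.

If the method stops after $N$ iterations, put
$$\tilde y=\frac1S\sum_{k=1}^N\frac{y^k}{M_k},\qquad \Delta=\sup_{x\in Q}\Big\{-\frac1S\sum_{k=1}^N\frac{\psi(x,y^k)}{M_k}\Big\}.$$
By (i)–(iii), $0\le\sup_{x\in Q}\psi(\tilde y,x)\le\Delta$.

**Theorem 2.1.** *Assume (i)–(iv) and (5). Put $\bar N=\lceil12L\Omega/(\alpha\varepsilon)\rceil$ and $J=J_{\bar N}$. Algorithm 1 stops after at most $\bar N$ iterations, and step 2 solves at most $4\bar N+2\log_2(2L/L_0)$ auxiliary problems in total.*

*(a) In variant R, the expected total number of auxiliary problems in step 4 is at most $18\bar N$, and*
$$\mathbb E\Delta\le\varepsilon+\delta+37J\eta,\qquad J\le\lceil\log_{3/2}(2+\log_2\bar N)\rceil.\tag{8}$$

*(b) In variant D, step 4 solves at most $8J\bar N$ auxiliary problems in total, and*
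$$\Delta\le\varepsilon+\delta+(2J+3)\eta,\qquad J=\lceil\alpha^{-1}\log_4(8\bar N^2/\alpha)\rceil.\tag{9}$$

*(c) In either variant, if the answers in step 2 satisfy (2) with $\tilde\delta=\eta$, then the refinement never moves $w$, and $\Delta\le\varepsilon+\delta+2\tilde\delta$ on every run.*

**Proof.** *1. The number of iterations.* By (iv), test (7) is passed whenever $L_k\ge L$. Hence $L_k\le2L$ for all $k$. Every iteration except the last has $M_k=2L_k/\alpha\le4L/\alpha$. Therefore $(N-1)\alpha/(4L)<S$, which gives $N\le\bar N$. Iteration $k$ executes step 2 exactly $2+\log_2(L_k/L_{k-1})$ times. Summing over $k$ gives the stated count.

*2. An inequality along segments.* Let $u,w\in Q$, $w(t)=w+t(u-w)$ and $\omega(t)=V(w(t),w)$. By (5),
$$t\omega'(t)=V(w(t),w)+V(w,w(t))\ge(1+\alpha)\omega(t).$$
So $\omega(t)/t^{1+\alpha}$ is nondecreasing, and $\omega(t)\le t^{1+\alpha}V(u,w)$ for $0<t\le1$.

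If $\varphi-\lambda d$ is convex, then so is $\varphi-\lambda V(\cdot,w)$. Its convexity on the segment $[w,u]$ gives
$$\varphi(w(t))\le\varphi(w)+t\big[\varphi(u)-\lambda(1-t^\alpha)V(u,w)-\varphi(w)\big].\tag{10}$$
Take $\varphi=V(\cdot,x^0)$, $\lambda=1$, $t=\frac12$, and use $1-2^{-\alpha}\ge\alpha/2$. We obtain
$$V(u,w)\le4\Omega/\alpha\qquad\forall u,w\in Q.\tag{11}$$

*3. The accepted trial.* Fix $k$ and write $y=y^k$, $M=M_k$ and $\chi=\psi(\cdot,z)+MV(\cdot,z)$. By (4), $\chi(\frac{y+w}2)\ge\chi(y)-\eta$. Apply (10) with $t=\frac12$ on the segment from $y$ to $w$. Since $\alpha M/2\ge L_k$,
$$\chi(w)\ge\chi(y)+L_kV(w,y)-2\eta.\tag{12}$$
Together with (7), this yields
$$\varphi_0(w)\ge\chi(w)-\psi(y,z)-L_kV(w,y)-L_kV(y,z)-\delta\ge(M-L_k)V(y,z)-\delta-2\eta.$$
Since $M\ge L_k$ and $w$ is an $\eta$-solution,
$$\inf_Q\varphi_0\ge-\delta-3\eta.\tag{13}$$

*4. The refinement.* Suppose that level $j$ starts from a $2\eta$-solution for $\varphi_j$, as it does for $j=0$. We have $\lambda_j-\lambda_{j+1}=\lambda_j(1-t_j^\alpha)$. So by (10), each move in step B decreases $\varphi_j(w)$ by more than $t_j\eta$. The level therefore makes fewer than $2/t_j$ moves and solves fewer than $2/t_j+1$ auxiliary problems. Its final point $w_j$ is still a $2\eta$-solution for $\varphi_j$.

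When the level ends, the test in B and (4) give
$$\inf_Q\varphi_{j+1}\ge\varphi_j(w_j)-2\eta=\varphi_{j+1}(w_j)-2\eta .$$
Thus $w_j$ is a $2\eta$-solution for $\varphi_{j+1}$, which continues the induction. The same inequality shows that $\inf\varphi_{j+1}\ge\inf\varphi_j-2\eta$.

Using (13), we get, for all $x\in Q$,
$$\varphi_{J_k}(x)=\psi(x,y)+MV(x,z)-M\sum_{j<J_k}(q_j-q_{j+1})V(x,w_j)\ge-\delta-(2J+3)\eta .$$
The weights $p_j$ differ from $q_j-q_{j+1}$ only in the last term, by $q_{J_k}\le\alpha/(8k^2)$. By (11), it follows that
$$-\frac{\psi(x,y^k)}{M_k}\le V(x,x^{k-1})-\sum_jp_jV(x,w_j)+\frac{\Omega}{2k^2}+\frac{\delta+(2J+3)\eta}{M_k}.\tag{14}$$

*5. Proof of (b).* The function $\sum_jp_jV(\cdot,w_j)$ is nonnegative, differs from $d$ by an affine function, and is minimized over $Q$ at $x^k$. Hence it is at least $V(\cdot,x^k)$ on $Q$. Sum (14) over $k$, using $\sum_k1/(2k^2)<1$ and $\sum_k1/M_k=S$:
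$$\Delta\le2\Omega/S+\delta+(2J+3)\eta .$$
Finally, $q_j=4^{-\alpha j}$, and each level solves at most 8 auxiliary problems. This proves (b).

*6. Proof of (a).* Fix the internal randomness of the solver, if any. At iteration $k$, consider the points $w_0,\dots,w_{J_k-1}$ that would be produced if all levels were run. They are determined by the past and satisfy (14). Conditionally on the past, $x^k$ is drawn from them with probabilities $p_j$.

For $j\ge1$, both $w_{j-1}$ and $w_j$ are $2\eta$-solutions for the $\lambda_j$-strongly convex function $\varphi_j$. Comparison with their midpoint gives $\lambda_j\|w_j-w_{j-1}\|_2^2/8\le2\eta$. Since $\lambda_{j+1}\le\lambda_j/4$,
$$\|w_j-w_0\|_2\le\sum_{l=1}^j4\sqrt{\eta/\lambda_l}\le8\sqrt{\eta/\lambda_j}.$$
The vector $\xi_k=x^k-\sum_jp_jw_j$ has conditional mean zero. As $p_j\le q_j$,
$$\mathbb E\big[\|\xi_k\|_2^2\mid\text{past}\big]\le\sum_jp_j\|w_j-w_0\|_2^2\le\frac{64J\eta}{M_k}.\tag{15}$$

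Put $D_k(x)=V(x,x^k)-\sum_jp_jV(x,w_j)$. Expanding the squares gives
$$D_k(x)=D_k(x^0)-\langle\xi_k,x-x^0\rangle,$$
and $D_k(x^0)$ has conditional mean zero. Sum (14) and take the supremum over $x$, using $\|x-x^0\|_2\le\sqrt{2\Omega}$:
$$S\Delta\le2\Omega+\sum_{k=1}^ND_k(x^0)+\sqrt{2\Omega}\,\Big\|\sum_{k=1}^N\xi_k\Big\|_2+S\big(\delta+(2J+3)\eta\big).$$
The number $N$ is bounded, and the event $\{k\le N\}$ is determined before the $k$-th draw. So the first sum has mean zero, and (15) gives $\mathbb E\|\sum_k\xi_k\|_2^2\le64J\eta S$. Since $\sqrt{128\,\Omega J\eta S}\le\Omega+32J\eta S$,
$$\mathbb E\Delta\le3\Omega/S+\delta+(34J+3)\eta\le\varepsilon+\delta+37J\eta .$$
This estimate used only $t_j\le\frac14$.

For $t_j=\sqrt{q_j}/4$ we have $\log_2(1/q_j)=4((3/2)^j-1)$, which gives the bound on $J$ in (8). Level $j<J_k$ is run with probability $q_j\le4^{-j}$. Hence the expected number of auxiliary problems in one refinement is at most
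$$\sum_jq_j(2/t_j+1)=\sum_j\big(8\sqrt{q_j}+q_j\big)<18 .$$

*7. Proof of (c).* For a problem (6), condition (2) implies
$$\varphi(x)\ge\varphi(\tilde x)+\lambda V(x,\tilde x)-\eta\qquad\forall x\in Q.$$
So (12) holds with $\eta$ in place of $2\eta$, and $\varphi_0(w)\ge-\delta-\eta$. Moreover,
$$\varphi_0(x)-MV(x,w)\ge\varphi_0(w)-\eta\ge-\delta-2\eta\qquad\forall x\in Q.\tag{16}$$
As long as $w$ has not moved, $\varphi_j^w=\varphi_0-(M-\lambda_{j+1})V(\cdot,w)$ and $\varphi_j(w)=\varphi_0(w)$. The first inequality in (16) then excludes a move in step B. Thus $x^k=w$. Dividing (16) by $M_k$ and summing over $k$ gives $\Delta\le\Omega/S+\delta+2\eta$. ∎

**Remark 2.1.** The original method of [1], which uses $M_k=L_k$ and $x^k=w$, can stall at the level $\sqrt{\eta L\Omega}$. Let $Q$ be the Euclidean unit disc, with $x^0=0$, $\Omega=\frac12$, $\delta=0$ and $L_0=L$. Take the VI with $g(x)=(c,Lx_2)$, where $c=\sqrt{\eta L/2}$.

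At the trial value $L/2$, the points $y^k=(0,b)$ and $w=0$ are $\eta$-solutions if $0<Lb^2\le\eta/2$. Test (7) then reads $Lb^2\le Lb^2/2$ and fails. At the trial value $L$, the points $y^k=w=0$ are $\eta$-solutions and pass the test. The method therefore outputs $0$ for every $\varepsilon$. The gap of this point is at least $c=\sqrt{\eta L\Omega}$.

**Remark 2.2.** Auxiliary problems with small $\lambda$ may be more expensive. For instance, if $\psi(\cdot,y)$ is $G$-Lipschitz, a subgradient solver needs $O(G^2/(\lambda\eta))$ steps. When the cost is proportional to $1/\lambda$, one can use variant R with $t_j=\frac14$. The error bound in (8) then holds with $J=O(\log(2\bar N))$. Level $j$ is run with probability $q_j$ and makes at most 8 calls with parameter $M_kq_j/4$. So the expected cost of a refinement is at most that of $32J$ calls with parameter $M_k$. The gain from the larger tolerance thus persists, up to logarithms, in the total work of the solver.

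## 3. On the optimality of the double logarithm

Let $Q$ be the Euclidean unit ball in $\mathbb R^n$, with $d(x)=\frac12\|x\|_2^2$, $x^0=0$ and $\Omega=\frac12$. A *call* is either an exact evaluation of $\psi$ or a request for an $\eta$-solution of
$$\min_{x\in Q}\ \varphi(x)=\psi(x,y)+\frac\lambda2\|x\|_2^2-\langle\theta,x\rangle .\tag{17}$$
The method may choose any $y\in Q$, $\lambda>0$ and $\theta\in\mathbb R^n$. It has no other access to $\psi$.

**Theorem 3.1.** *Let $T\ge16$ be an integer, $\eta>0$, $L=\eta T$ and $\delta=\eta$. Let $n$ be sufficiently large. For every randomized method that makes at most $T$ calls, there are a mixed VI (1) satisfying (i)–(iv) and a solver satisfying (4) such that, with probability at least $0.9$, the output $\hat y\in Q$ obeys*
$$\sup_{x\in Q}\psi(\hat y,x)\ge\frac\eta{16}\Big\lfloor\frac12\log_2\log_2T\Big\rfloor .$$

**Proof.** *1. The problem.* Put $K=\lfloor\frac12\log_2\log_2T\rfloor$ and $a=\eta/8$. Let $m$ be the power of two with $16T\le m<32T$. For $0\le j\le K$ put
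$$B_j=2^{2^{K+j}},\qquad s_j=\frac{B_j}{\sqrt{Km}}.$$
Then $B_1\ge K$ and $B_K\le T$. For $j\ge1$ we have $s_j\ge2s_{j-1}$ and $s_j^2/B_j=s_{j-1}^2$.

Divide the first $Km$ coordinates into layers $1,\dots,K$ of size $m$. Divide layer $j$ into groups of size $B_j$. For a group $G$ of layer $j$, put $\mu_G(x)=s_j^{-1}\sum_{i\in G}x_i$. Let $G_j(y)$ be the first group of layer $j$ that minimizes $\mu_G(y)$. Define $\psi$ by (1), with
$$g(y)=-a\sum_{j=1}^K\nabla\mu_{G_j(y)},\qquad h(x)=a\sum_G\big(\mu_G(x_+)-1\big)_+ ,$$
where $x_+$ is the coordinatewise positive part.

The function $h$ is convex, and $g$ is a subgradient of the convex function $-a\sum_j\min_{G\text{ in layer }j}\mu_G$. So (i)–(iii) hold. Also,
$$\|g(y)-g(z)\|_2^2\le2a^2\sum_{j=1}^K\frac{Km}{B_j}\le4a^2m\le2\eta^2T=2L\delta .$$
Hence $\langle g(y)-g(z),x-z\rangle\le LV(x,z)+\delta$, which gives (iv). The functions $\psi(\cdot,y)$ are Lipschitz on $\mathbb R^n$, with a constant $\Lambda$ independent of $y$ and $n$.

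Consider the unit vector whose first $Km$ coordinates equal $1/\sqrt{Km}$. It has $\mu_G=1$ for every $G$. Given $\hat y$, multiply its coordinates in the groups $G_j(\hat y)$ by $\tau\in(0,1)$. The resulting point $x\in Q$ satisfies $h(x)=0$ and $G_j(x)=G_j(\hat y)$, so
$$\psi(\hat y,x)\ge a\sum_j\big(\tau-\mu_{G_j(\hat y)}(\hat y)\big).$$
Bound each minimum $\mu_{G_j(\hat y)}(\hat y)$ by the mean over the groups of its layer, and let $\tau\to1$:
$$\sup_{x\in Q}\psi(\hat y,x)\ge a\Big(K-\sqrt{K/m}\sum_{i\le Km}\hat y_i\Big).\tag{18}$$

*2. The solver.* Each of the first $Km$ coordinates is *closed* until the solver *opens* it. Write $v^c$ for the part of a vector $v$ on the closed coordinates. We prove the following claim.

> There is $\zeta\in(0,\frac14]$, independent of $n$, with this property. If $\|\theta^c\|_2\le\zeta\|\theta\|_2$, then after opening at most $K$ more coordinates, the solver can return an $\eta$-solution of (17) in the span of $\theta$ and the open basis vectors $e_i$.

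Put $H=\max\{\lambda,\|\theta\|_2\}$. On $Q$, the sum of the last two terms of (17) exceeds its value at $\theta/H$ by at least $\frac H2\|x-\theta/H\|_2^2$. So $\theta/H$ is a $\Lambda^2/(2H)$-solution. This proves the claim when $H\ge\Lambda^2/(2\eta)$.

Now let $H<\Lambda^2/(2\eta)$. Let $\bar\varphi$ be the objective (17) with $\theta-\theta^c$ in place of $\theta$. For $M\ge\lambda$, let $x(M)$ minimize $\bar\varphi(x)+\frac{M-\lambda}2\|x\|_2^2$ over $\mathbb R^n$. This point is continuous in $M$ and tends to $0$ as $M\to\infty$. Choose the least $M\ge\lambda$ such that
$$\|x(M)\|_2^2+2a/M\le1.\tag{19}$$
Then $M\ge2a$, and either $M=\lambda$ or (19) is an equality. In both cases, for all $x\in Q$,
$$\bar\varphi(x)\ge\bar\varphi(x(M))-\tfrac{M-\lambda}2\big(1-\|x(M)\|_2^2\big)\ge\bar\varphi(x(M))-a.\tag{20}$$

Let $i$ be a closed coordinate in a group $G$ of layer $j$. The optimality condition for $x=x(M)$ in this coordinate is
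$$Mx_i=\frac a{s_j}\big(\mathbf 1_{\{G=G_j(y)\}}-\beta_i\big),\qquad\beta_i\in[0,1].$$
Here $\beta_i=0$ if $x_i<0$, and $\beta_i=1$ if $x_i>0$ and $\mu_G(x_+)>1$. It follows that the closed part $v_j$ of $x(M)$ in layer $j$ is nonnegative and supported in $G_j(y)$. Its entries are at most $a/(s_jM)$, and their sum is at most $s_j$. With $r=\sqrt{a/M}$, this gives
$$\|v_j\|_1/s_j\le\min\{1,\ r^2/s_{j-1}^2\}.\tag{21}$$

Modify $x(M)$ in each layer as follows.

- If $s_j\le r$ and $v_j\ne0$, replace $v_j$ by $\|v_j\|_1e_i$, where $i$ is the first coordinate in its support, and open $i$. This changes neither $\psi(\cdot,y)$ nor the linear term of $\bar\varphi$. Over all such layers, the squared norm increases by at most $\sum_{s_j\le r}s_j^2\le2r^2$.
- If $s_j>r$, replace $v_j$ by $0$. The linear term is unchanged, and neither $h$ nor the norm increases. Use the first bound in (21) for the lowest such layer and the second for the others. In total, $\psi(\cdot,y)$ increases by at most $a(1+1+\frac14+\frac1{16}+\cdots)\le3a$.

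By (19), the modified point $x'$ lies in $Q$. Also, $\bar\varphi(x')\le\bar\varphi(x(M))+3a+\lambda r^2$, and $\lambda r^2\le a$. By (20), $x'$ is a $5a$-solution for $\bar\varphi$.

Beyond the first $Km$ coordinates, $x'$ coincides with $\theta/M$. So $x'+\theta^c/M$ lies in the required span, where $\theta^c$ refers to the coordinates closed before the call. The solver returns the radial projection of this point onto $Q$. This answer lies in the same span and is within $\zeta H/(2a)$ of $x'$.

On $Q$ we have $|\varphi-\bar\varphi|\le\zeta H$, and $\varphi$ is $(\Lambda+2H)$-Lipschitz. Since $H<\Lambda^2/(2\eta)$, a sufficiently small $\zeta$, independent of $n$, makes the answer an $8a$-solution. As $8a=\eta$, the claim follows.

*3. A random rotation.* Let $U$ be a Haar-distributed orthogonal matrix, and give the method the problem $\psi(U^\top x,U^\top y)$. The solver applies the construction above to $(U^\top y,\lambda,U^\top\theta)$ and multiplies the result by $U$. If the hypothesis of the claim fails, it returns the exact minimizer.

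Up to the first such failure, the run can be simulated from the products $Ue_i$ for open $i$ and at most $2T+1$ products $U^\top v$. The vectors $v$ are the arguments of the calls and the output. Given the products computed so far, $U^\top$ is known on the span $E$ of these vectors $v$ and $Ue_i$. By invariance of the Haar measure, it is a uniformly distributed isometry from $E^\perp$ onto $(U^\top E)^\perp$.

Thus a product $U^\top v$ with $v\notin E$ adds to $U^\top E$ a uniformly random orthogonal direction. Such a direction can be generated by projecting a fresh standard Gaussian vector. A product $Ue_i$ adds $e_i$. We can therefore realize the simulation so that, at all times,
$$U^\top E\subset\Gamma+\operatorname{span}\{e_i:\ i\text{ is open}\},$$
where $\Gamma$ is the span of $2T+1$ independent standard Gaussian vectors.

Let $\Pi$ be the projection onto the first $Km$ coordinates. The numbers $Km$ and $T$ are fixed. By the law of large numbers, with probability tending to 1 as $n\to\infty$,
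$$\|\Pi\gamma\|_2\le\zeta\|\gamma-\Pi\gamma\|_2\qquad\forall\gamma\in\Gamma .$$
Suppose that this event occurs. Any $x\in U^\top E$ is some $\gamma\in\Gamma$ plus a combination of open basis vectors. Hence
$$\|x^c\|_2\le\|\Pi\gamma\|_2\le\zeta\|\gamma-\Pi\gamma\|_2=\zeta\|x-\Pi x\|_2\le\zeta\|x\|_2 .$$
So the hypothesis of the claim never fails, and the same bound holds for $U^\top\hat y$. At most $KT$ coordinates are open at the end, and therefore
$$\sum_{i\le Km}(U^\top\hat y)_i\le\sqrt{KT}+\zeta\sqrt{Km}\le\tfrac12\sqrt{Km}.$$
By (18), the gap is at least $aK/2=\eta K/16$. For large $n$ this has probability at least $0.9$. By averaging, the same is true for some fixed $U$. ∎

**Remark 3.1.** In Theorem 3.1, $L\Omega/T+\delta=3\eta/2$. Suppose that a method with $T$ calls has a dimension-free bound
$$C\big(L\Omega/T+\delta\big)+A(T)\,\eta$$
on its expected gap, with a constant $C$. Then $A(T)\ge c\log\log T$ for all large $T$, where $c>0$ is absolute. The same holds if $T$ bounds only the expected number of calls: stop the method after $10T$ calls and use Markov's inequality.

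Variant R, with $L_0$ of order $L$, attains such a bound with $A(T)=O(\log\log T)$, since it evaluates $\psi$ a bounded number of times per auxiliary problem. So the best possible factor in front of the error is of order $\log\log T$ under (4), whereas it is constant under (2).

## 4. On saddle-point problems with a $(\delta,L)$-model

Let $Q=Q_1\times Q_2$, and let $f(u,v)$ be convex in $u\in Q_1$ and concave in $v\in Q_2$. Write $x=(u_x,v_x)$. Following [1], we call $\psi$ a *$(\delta,L)$-model* of the saddle-point problem for $f$ if it satisfies (i)–(iv) and
$$f(u_y,v_x)-f(u_x,v_y)\le-\psi(x,y)\qquad\forall x,y\in Q.\tag{22}$$
The composite saddle-point problems considered in [1] have such models.

**Example 4.1.** In the Euclidean case, suppose that the mixed differences of $f$ satisfy
$$|f(u,v)-f(u',v)-f(u,v')+f(u',v')|\le L\|u-u'\|_2\|v-v'\|_2 .$$
Put $\psi(x,y)=f(u_x,v_y)-f(u_y,v_x)$. Conditions (i)–(iii) and (22) are immediate. The quantity $\psi(x,y)-\psi(x,z)-\psi(z,y)$ is a difference of two mixed differences, so it is at most
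$$L\|u_x-u_z\|_2\|v_y-v_z\|_2+L\|u_y-u_z\|_2\|v_x-v_z\|_2\le LV(x,z)+LV(z,y).$$
Thus $\psi$ is a $(0,L)$-model. Its auxiliary problems are regularized best responses of the two players. These may be general nonsmooth convex problems, for which (4) is the natural accuracy requirement.

**Theorem 4.1.** *Let Algorithm 1 be applied to a $(\delta,L)$-model of the saddle-point problem, and let $\tilde y=(\tilde u,\tilde v)$. Then all statements of Theorem 2.1 hold with $\Delta$ replaced by the duality gap*
$$\sup_{v\in Q_2}f(\tilde u,v)-\inf_{u\in Q_1}f(u,\tilde v).$$

**Proof.** Average (22) over $y=y^k$ with weights $1/(SM_k)$. Convexity in $u$ and concavity in $v$ give $f(\tilde u,v_x)-f(u_x,\tilde v)\le\Delta$ for all $x\in Q$. ∎

## 5. Conclusion

In the Euclidean case, the $O(L\Omega/\varepsilon)$ complexity of the adaptive proximal method does not require approximate optimality conditions for the auxiliary problems. To reach a gap of $O(\varepsilon)+\delta$, it is enough to solve them in function value to accuracy of order $\varepsilon/\log\log(L\Omega/\varepsilon)$. The unmodified method needs accuracy of order $\varepsilon^2/(L\Omega)$. Theorem 3.1 shows that the double logarithm cannot be removed at this rate.

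Some questions remain open. The sharp upper bound is randomized and Euclidean. We do not know whether the logarithms in Theorem 2.1(b), or the dependence on $\alpha$, are necessary. The lower bound uses a model error $\delta>0$, so it does not exclude a bounded factor in front of $\eta$ when $\delta=0$.

## References

1. F. S. Stonyakin. Some adaptive proximal method for a special class of variational inequalities and related problems. arXiv:1901.02800, 2019 (in Russian).
2. G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody* 12, 1976.
3. A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15, 2004.
4. F. Stonyakin, A. Gasnikov, A. Tyurin, et al. Inexact model: a framework for optimization and variational inequalities. arXiv:1902.00990.
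5. F. Stonyakin, A. Tyurin, A. Gasnikov, et al. Inexact relative smoothness and strong convexity for optimization and variational inequalities by inexact model. arXiv:2001.09013.
6. F. Stonyakin, A. Gasnikov, P. Dvurechensky, M. Alkousa, A. Titov. Generalized Mirror Prox for monotone variational inequalities: universality and inexact oracle. arXiv:1806.05140.
7. N. He, Z. Harchaoui. Semi-proximal Mirror-Prox for nonsmooth composite minimization. arXiv:1507.01476.
8. M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NIPS*, 2011.
9. J. Rasch, A. Chambolle. Inexact first-order primal–dual algorithms. *Comput. Optim. Appl.* 76, 2020.
10. M. V. Solodov, B. F. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* 7, 1999.
11. S. Villa, S. Salzo, L. Baldassarre, A. Verri. Accelerated and inexact forward-backward algorithms. *SIAM J. Optim.* 23, 2013.
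12. M. Barré, A. Taylor, F. Bach. Principled analyses and design of first-order methods with inexact proximal operators. *Math. Program.* 201, 2023.
13. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
14. F. Bach. Duality between subgradient and conditional gradient methods. *SIAM J. Optim.* 25, 2015.
15. Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. *NeurIPS*, 2018.
16. H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.
17. A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
18. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.
19. H. H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* 42, 2017.
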